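\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RMW}{RobustMaxWork}

\title{A Short Stability Proof for\\Robust Workload Scheduling in Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloud that receives both genuine and malicious jobs has to divide its resources between
running jobs and scanning them. Abdulazeez, Garncarek, Kowalski and Wong proposed the
scheduler {\RMW} for this task, and stated that it keeps the expected queue size bounded
whenever some algorithm does. We give a short, self-contained proof, in which a comparison
with a single-server queue replaces Markov chain theory. It yields an explicit bound at
every time slot. Arrivals are i.i.d.\ with finite variance, and jobs are malicious
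independently. The weight of a queue is its expected work, summed job by job as in the
original analysis. On the boundary of the capacity region, and only there, we also need the
arrivals to be non-degenerate. Two examples show that the statement is false without this
last condition, and false for the averaged weight formula in the original pseudocode.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Cloud providers run their users' jobs on virtual machines that share a pool of servers. Some
of the submitted jobs may be malicious. A scan exposes such a job, but it occupies a virtual
machine and is wasted if the job is genuine. The provider must therefore decide both which
jobs to scan and which virtual machines to run.

Abdulazeez, Garncarek, Kowalski and Wong~\cite{AGKW} designed the algorithm {\RMW} for this
problem. It scans a job when this reduces the job's expected work, and it favors the queues
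that hold the most expected work. An algorithm is \emph{stable} if its expected queue size
remains bounded over time. The main theorem of~\cite{AGKW} says that {\RMW} is stable
whenever any algorithm is.

We prove this theorem by reducing each half of it to a one-dimensional random walk. If there
is spare capacity in every direction, then the norm of the work vector is dominated in
expectation, up to an additive constant, by a single-server queue with i.i.d.\ input. If
some direction has no spare capacity, then the backlog of every algorithm dominates a random
walk with nonnegative drift.

Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the model and the algorithm.
Sections~\ref{sec:analysis} and~\ref{sec:capacity} contain the whole proof.
Section~\ref{sec:conclusions} gives two counterexamples that explain how the statement has
to be read.

\subsection{Related Work}

{\RMW} extends the MaxWeight policy of Tassiulas and Ephremides~\cite{TE} and the cloud
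model of Maguluri, Srikant and Ying~\cite{MSY}. The proof in~\cite{AGKW} assumes spare
capacity and computes a quadratic drift. It shows by a convexity and compactness argument
that the drift is negative outside a finite set, and then applies Foster's criterion. This
gives positive recurrence, which by itself does not bound the expected queue size.

Summing the drift inequality, as in~\cite{Neely}, is shorter, but it bounds only time
averages. The simplest route we know to a bound at every time is through the moment and
ergodic theorems for Markov chains, see~\cite{Tweedie} and~\cite[Chapter~14]{MT}. It
requires a Markovian rule for all choices that the algorithm leaves open. Without the Markov
property, Hajek's drift lemma~\cite{Hajek} needs exponential moments, and the theorem of
Pemantle and Rosenthal~\cite{PR} needs a moment of order greater than two. The latter paper
also shows that negative drift and bounded second moments alone do not suffice.

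Our Lemma~\ref{lem:compare} is a finite-variance counterpart of Hajek's lemma. We have not
found it in this form, but its ingredients are classical: Lindley's
recursion~\cite{Lindley}, Loynes's monotonicity~\cite{Loynes}, Kingman's squaring
argument~\cite{Kingman}, symmetrization (see~\cite{LT}), and Lindeberg's device of replacing
variables one at a time. A related domination by an i.i.d.\ walk is used in~\cite{BdS} to
rule out escape of mass.

The drift computation in Lemma~\ref{lem:drift} is the usual one for MaxWeight, combined with
the work accounting of~\cite{AGKW}. Passing from the squared norm to the norm is
standard~\cite{ES,LTX26}. Lower bounds obtained by projecting onto one direction appear
in~\cite{ES}, and square-root growth at the boundary is studied in~\cite{LTX25}. None of
these results is used as a black box.

\subsection{Our Contributions}

Throughout, arrivals are i.i.d.\ with finite variance, jobs are malicious independently, and
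{\RMW} weighs each queue by its exact expected work.
\begin{itemize}
\item We prove that {\RMW} is stable whenever some algorithm is. If the arrival rates lie on
the boundary of the capacity region, we assume that the arrivals are non-degenerate. The
proof uses no Markov chain, no recurrence criterion, no exceptional set of states and no
faces of a convex hull. Its tools are Jensen's inequality and, on the boundary, the central
limit theorem.
\item When the spare capacity is $\ep>0$, the same proof bounds the expected queue size by
$O(1/\ep)$ at every time. The bound holds for every online rule for breaking ties and
choosing jobs, including rules that depend on the whole history.
\item We show that non-degeneracy cannot be omitted, and that the exact expected work cannot
be replaced by the averaged formula in the pseudocode of~\cite{AGKW}.
\end{itemize}

\section{Model}
\label{sec:model}

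\textbf{Servers and configurations.} There are $J$ types of jobs. The servers determine a
finite set $\cS\subset\mathbb{Z}_{\ge0}^J$ of feasible configurations. In a slot with
configuration $N\in\cS$, up to $N_j$ distinct jobs of type $j$ can be served, for every $j$.

\textbf{Jobs.} A job of \emph{class} $(i,j)$ has type $j$ and length $L_i$, where
$L_1,\dots,L_I$ are positive integers. The system is empty in slot $0$, and jobs arrive at
the start of slots $1,2,\dots$. The vectors counting the arrivals of each class are i.i.d.\
over slots and have finite variance. We drop classes and types that never arrive.

\textbf{Malicious jobs and scanning.} Let $\lambda_{i,j}$ and $\kappa_{i,j}$ be the mean
total lengths of genuine and of malicious class-$(i,j)$ arrivals per slot. Each job of this
class is genuine with probability
$p_{i,j}=\lambda_{i,j}/(\lambda_{i,j}+\kappa_{i,j})$, independently of the arrival counts
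and of all other jobs. This is the independence used in~\cite[Lemma~3]{AGKW}. We write $p$
when the class is clear.

Serving a job for one slot means either running it, which reduces its remaining length by
one, or scanning it. A scan removes a malicious job and leaves the length of a genuine job
unchanged. A job leaves only when it is completed or removed by a scan.

\textbf{Central scheduler.} An algorithm is any online, preemptive and possibly randomized
rule for serving jobs. It sees types and lengths, but learns whether a job is genuine only
by scanning it.

\textbf{Notation.}
\begin{itemize}
\item $Q_j(t)$ is the total remaining length of type-$j$ jobs just after the arrivals of
slot $t$;
\item $\|\cdot\|$ is the Euclidean norm, and $x^+=\max(x,0)$;
\item $b=1+\max_i L_i$, \ $m=\max_{N\in\cS}\|N\|$, \ and $h(w)=\max_{N\in\cS}w\cdot N$.
\end{itemize}

\textbf{Stability.} As in~\cite{AGKW}, stability means that
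$\limsup_{t\to\infty}E[\sum_jQ_j(t)]<\infty$.

\section{Main Algorithm}
\label{sec:algorithm}

{\RMW} takes a scanning vector $\alpha\in[0,1]^{I\times J}$. It \emph{marks} each arriving
job of class $(i,j)$ independently with probability $\alpha_{i,j}$. The \emph{weight} of a
job is the expected number of slots of service it still needs. This is $1+p_{i,j}L_i$ for a
marked job awaiting its scan, and the remaining length for any other job. Let $Z_j(t)$ be
the total weight of type-$j$ jobs just after the arrivals of slot $t$, and let $k_j(t)$ be
their number. In slot $t$ the algorithm:
\begin{enumerate}
\item chooses $N\in\cS$ maximizing $Z(t)\cdot N$;
\item serves $\min(N_j,k_j(t))$ jobs of each type $j$, scanning those that await a scan and
running the others.
\end{enumerate}
Ties and the choice of jobs may be settled by any online rule, including the randomized one
in~\cite{AGKW}. The optimal scanning vector $\alpha^*$ of~\cite[Algorithm~5]{AGKW} marks a
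job exactly when $1+p_{i,j}L_i<L_i$.

\textbf{The weights.} In~\cite{AGKW}, $Z_j$ is defined as the expected work in queue $j$,
and Lemma~3 there evaluates it job by job, as we do. We allow $p_{i,j}$ to depend on the
length. The pseudocode and its description in~\cite{AGKW} use the averaged expression
\begin{equation}
\label{eq:averaged}
X_j+Y_j\Bigl(\frac{\lambda_j}{\lambda_j+\kappa_j}+E[1/\ell_j]\Bigr).
\end{equation}
Here $Y_j$ is the total length awaiting a scan, $X_j=Q_j-Y_j$, the rates $\lambda_j$ and
$\kappa_j$ are summed over lengths, and $\ell_j$ is the length of a random type-$j$ arrival.
This equals $Z_j$ when each type has a single length. In general it does not, and using it
can make the algorithm unstable (Section~\ref{sec:averaged}).

\textbf{Spare capacity.} Let $A_j(t)$ be the total weight of the type-$j$ jobs arriving in
slot $t$. The vectors $A(t)$ are i.i.d.\ with finite variance. Put
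\[
a=E[A(1)],\qquad v=E\bigl[(\|A(1)\|+bm)^2\bigr],\qquad
\ep(\alpha)=\min_{w\ge0,\ \|w\|=1}\bigl(h(w)-w\cdot a\bigr).
\]
The analysis in~\cite{AGKW} assumes that $(1+\gamma)a$ lies in the convex hull of $\cS$ for
some $\gamma>0$. Then $h(w)\ge(1+\gamma)\,w\cdot a$ for all $w$, so $\ep(\alpha)>0$. By the
\emph{boundary} of the capacity region we mean the case $\ep(\alpha^*)=0$.

The arrivals are \emph{non-degenerate} if, under $\alpha^*$, the variable $w\cdot A(1)$ has
positive variance for every nonzero $w\ge0$. This holds whenever a slot has a positive
probability of bringing no job, for example with Poisson arrivals.

\section{Analysis}
\label{sec:analysis}

Both theorems below refer to the model of Section~\ref{sec:model} and to the weights $Z_j$
of Section~\ref{sec:algorithm}.

\begin{theorem}
\label{th:main}
Suppose that the arrivals are non-degenerate or that $\ep(\alpha^*)\ne0$. If some algorithm
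is stable, then {\RMW} with scanning vector $\alpha^*$ is stable.
\end{theorem}

We show in Section~\ref{sec:capacity} that these hypotheses force $\ep(\alpha^*)>0$. In this
section we prove that spare capacity is sufficient.

\begin{theorem}
\label{th:bound}
For every scanning vector $\alpha$ with $\ep=\ep(\alpha)>0$, {\RMW} satisfies
$E[\sum_jQ_j(t)]\le 7b\sqrt{J}\,v/\ep$ for all $t$.
\end{theorem}

The following lemma takes the place of Foster's criterion.

\begin{lemma}
\label{lem:compare}
Let $(R_t)$ be adapted to a filtration $(\cF_t)$, with $R_0=0$, and let $r,\delta>0$.
Suppose that for all $t$
\[
E[R_{t+1}\mid\cF_t]\le\max(R_t,r)-\delta
\qquad\text{and}\qquad |R_{t+1}-R_t|\le\eta_t ,
\]
where $\eta_t$ is independent of $\cF_t$, and the $\eta_t$ have a common law with second
moment $v<\infty$. Then $E[R_t]\le r+2v/\delta+\delta/2$ for all $t$.
\end{lemma}

\begin{proof}
\emph{A single queue.} Define
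\[
f_t(x_0,\dots,x_{t-1})=\max_{0\le s\le t}\ \sum_{u=s}^{t-1}(x_u-\delta).
\]
This function is convex and Lipschitz, with $f_0=0$ and $f_{t+1}=(f_t+x_t-\delta)^+$. Put
$\zeta_t=R_{t+1}-E[R_{t+1}\mid\cF_t]$. By hypothesis
$R_{t+1}-r\le(R_t-r)^++\zeta_t-\delta$, so by induction
\begin{equation}
\label{eq:lindley}
R_t-r\le f_t(\zeta_0,\dots,\zeta_{t-1}).
\end{equation}

\emph{Independent input.} Let $\chi$ be the sum of two independent copies of $\eta_0$,
multiplied by an independent fair sign. Conditionally on $\cF_u$, take an independent copy
$(R',\eta')$ of $(R_{u+1},\eta_u)$ and put $d=R_{u+1}-R'$. For every convex Lipschitz
function $\varphi$,
\begin{equation}
\label{eq:convex}
E[\varphi(\zeta_u)\mid\cF_u]\le E[\varphi(d)\mid\cF_u]\le E[\varphi(\chi)].
\end{equation}
The first inequality is Jensen's, since averaging $d$ over the copy gives $\zeta_u$. The
second holds because $d$ is conditionally symmetric, $|d|\le\eta_u+\eta'$, and
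$\varphi(x)+\varphi(-x)$ is nondecreasing in $|x|$.

Let $\chi_0,\chi_1,\dots$ be i.i.d.\ copies of $\chi$, independent of everything else. For
$u=t-1,\dots,0$ in turn, condition on $\cF_u$ and on $\chi_{u+1},\dots,\chi_{t-1}$, and
apply~\eqref{eq:convex} to
\[
\varphi(x)=f_t(\zeta_0,\dots,\zeta_{u-1},x,\chi_{u+1},\dots,\chi_{t-1}).
\]
This replaces each $\zeta_u$ by $\chi_u$ without decreasing the expectation. Hence
\eqref{eq:lindley} gives $E[R_t]\le r+E[M_t]$, where $M_t=f_t(\chi_0,\dots,\chi_{t-1})$.

\emph{Squaring.} We have $M_{t+1}\ge f_t(\chi_1,\dots,\chi_t)\ge0$, and the middle term has
the law of $M_t$. Since $\chi_t$ is centered and independent of $M_t$,
\[
E[M_t^2]\le E[M_{t+1}^2]\le E[(M_t+\chi_t-\delta)^2]
=E[M_t^2]-2\delta E[M_t]+E[\chi^2]+\delta^2 .
\]
All terms are finite and $E[\chi^2]\le4v$, so $E[M_t]\le2v/\delta+\delta/2$.
\end{proof}

We apply the lemma to the norm of the weight vector. From now on, $\cF_t$ is the history up
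to and including the choice of the configuration in slot $t$.

\begin{lemma}
\label{lem:drift}
If $\ep=\ep(\alpha)>0$, then under {\RMW} the process $R_t=\|Z(t)\|$ satisfies the
hypotheses of Lemma~\ref{lem:compare} with $\eta_t=\|A(t+1)\|+bm$, $r=2v/\ep$ and
$\delta=\ep/2$.
\end{lemma}

\begin{proof}
Write $Z=Z(t)$ and $Z(t+1)=Z-D+A(t+1)$, and let $N$ be the chosen configuration. Weights lie
in $[0,b]$, so $|D_j|\le bN_j$. Therefore $|R_{t+1}-R_t|\le\|A(t+1)-D\|\le\eta_t$.

Running a job lowers its weight by one, and a scan turns the weight $1+pL_i$ into a weight
of mean $pL_i$. Thus $E[D_j\mid\cF_t]=\min(N_j,k_j(t))$. If this is less than $N_j$, then
$Z_j\le bN_j$. Consequently,
\[
Z\cdot E[D\mid\cF_t]\ \ge\ Z\cdot N-bm^2\ =\ h(Z)-bm^2\ \ge\ Z\cdot a+\ep R_t-bm^2 .
\]
Expanding the square and using $2bm^2\le b^2m^2\le v$, we get
\[
E[R_{t+1}^2\mid\cF_t]\le R_t^2-2\ep R_t+2v=R_t^2-2\ep R_t+\ep r .
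\]
Since $\ep^2\le m^2\le v$, we have $r\ge2\ep$. So the right side does not decrease when
$R_t$ is replaced by $x=\max(R_t,r)$, and it is then at most $x^2-\ep x\le(x-\ep/2)^2$.
Jensen's inequality gives $E[R_{t+1}\mid\cF_t]\le x-\ep/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
The two lemmas give $E\|Z(t)\|\le 6v/\ep+\ep/4\le7v/\ep$. Every queued job has weight at
least $1$ and length at most $b$, so $\sum_jQ_j(t)\le b\sqrt J\,\|Z(t)\|$.
\end{proof}

\section{Feasible Capacity Region}
\label{sec:capacity}

We now show that spare capacity is necessary. The argument covers all algorithms, including
those that scan adaptively or scan partly executed jobs.

\begin{theorem}
\label{th:converse}
No algorithm is stable if $\ep(\alpha^*)<0$, or if $\ep(\alpha^*)=0$ and the arrivals are
non-degenerate.
\end{theorem}

\begin{proof}
Fix any algorithm. Give a job of remaining length $\ell$ the \emph{value}
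$\min(\ell,1+p\ell)$ if it has not been scanned, and $\ell$ otherwise. The total value in
queue $j$ is at most $Q_j$, and the value arriving in slot $s$ is the vector $A(s)$ defined
by $\alpha^*$.

One slot of service lowers the value of a job by at most one in expectation. Indeed, running
it lowers the value by at most one, a first scan leaves mean value $p\ell$, and later scans
change nothing. This remains true given the whole sequence of arrival counts, because
whether a job is genuine is independent of that sequence.

Let $w$ attain the minimum defining $\ep(\alpha^*)$. Each slot removes at most $h(w)$ from
the expected $w$-weighted value, so
\[
E[w\cdot Q(t)\mid\text{arrival counts}]\ \ge\
W_t:=\sum_{s=1}^t\bigl(w\cdot A(s)-h(w)\bigr).
\]
The left side is nonnegative and each $w_j\le1$. Hence $E[\sum_jQ_j(t)]\ge E[W_t^+]$.

The steps of $W_t$ are i.i.d.\ with mean $-\ep(\alpha^*)$. If this mean is positive, then
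$E[W_t^+]\ge E[W_t]\to\infty$. If it is zero and the variance is positive, then
$P(W_t>\sqrt t)$ has a positive limit by the central limit theorem, and again
$E[W_t^+]\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:converse} gives $\ep(\alpha^*)>0$, so Theorem~\ref{th:bound} applies.
\end{proof}

\section{Conclusions, Examples and Open Problems}
\label{sec:conclusions}

Theorem~\ref{th:main} makes two points explicit that the statement in~\cite{AGKW} does not:
non-degeneracy on the boundary, and the use of exact weights. The examples below, which are
not needed for the proof, show that neither can be dropped.

\subsection{Degenerate arrivals on the boundary}

Let the maximal configurations be $(1,1)$ and $(0,2)$, and let all jobs be genuine and of
length one. Nothing is scanned and $Z=Q$. Each slot brings exactly one job of type $1$ and a
Poisson number of jobs of type $2$, with mean $1/2$.

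Always choosing $(1,1)$ is stable: $Q_1(t)=1$ for $t\ge1$, and $Q_2$ is a single-server
queue with load $1/2$. Under {\RMW}, $Q_1$ never decreases, and it grows by one whenever
$Q_2>Q_1$. Almost surely the Poisson arrivals exceed every bound infinitely often. Hence
$Q_1(t)$ increases to infinity almost surely, and so does its expectation.

\subsection{Averaged weights}
\label{sec:averaged}

Take one server with two resources of capacity $462$ each, and two types with demands
$(20,1)$ and $(1,20)$. The maximal configurations are $(23,2)$, $(22,22)$ and $(2,23)$. All
jobs are malicious, and are either \emph{short} (length $2$) or \emph{long} (length $10^4$),
so $\alpha^*$ marks them all. In each slot, each type independently receives one long job
and either $20$ or $30$ short jobs, the latter with probability $1/20$. Then
$a=(21.5,21.5)$, so $\ep(\alpha^*)>0$ and a stable algorithm exists.

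Now use~\eqref{eq:averaged} in place of $Z_j$. It equals $cQ_j$, with the same $c>0$ for
both types. Each type is offered between $2$ and $23$ scans per slot, and exactly $2$ when
the other queue is more than $20$ times as long.

The pseudocode in~\cite{AGKW} permits any scanning order, and we choose the following one.
Before slot $128$, both types scan long jobs first. Afterwards, the types take turns to
\emph{lead} in the phases $\{T,\dots,2T-1\}$, for $T=2^7,2^8,\dots$. The leader scans short
jobs first, and the other type scans long jobs first.

With positive probability, each of the slots $1,\dots,127$ brings $30$ short jobs of each
type. We claim that on this event, just before each phase, \emph{the leader holds at least
$3T$ short jobs and no long job, and the other type holds at most $T/2$ long jobs.} This is
true for $T=128$, since until then each type gains at least $8$ short jobs per slot and
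keeps no long job.

Assume the claim for $T$. The leader's stock of short jobs falls by at most $3$ per slot, so
it scans no long job during the phase. The other type clears its old long jobs within $T/2$
slots. In each of the last $T/2$ slots, the leader's queue therefore has length at least
$5000T$, while the other has length at most $10^4+120T$. The ratio exceeds $20$, so the
other type gets two scans and gains at least $19$ short jobs in each such slot. It ends the
phase with at least $19T/2\ge6T$ short jobs and no long job, while the leader ends with $T$
long jobs. This is the claim for $2T$.

Thus $E[\sum_jQ_j(T)]$ grows linearly along the powers of two, and the algorithm with
weights~\eqref{eq:averaged} is unstable.

\subsection{Open problems}

The last example uses an unfavorable scanning order. We do not know whether the
weights~\eqref{eq:averaged} give stability throughout the interior of the capacity region
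when jobs are scanned in order of arrival. We have also treated only the centralized
algorithm. Since Lemma~\ref{lem:compare} needs no description of the state space, it may be
useful for the decentralized variants proposed in~\cite{AGKW}.

\end{document}
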